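# On the Smallest Achievable Bias of Tanh Networks Learned From Repeated Measurements With Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** — A single-input single-output tanh network is learned from $N$ unknown operating points, at each of which the input and the output are measured $M\ge2$ times. The noise terms are independent, have zero mean and are of small size $\sigma$. Their distributions are unknown and may change from point to point. The Output Error and Errors-In-Variables cost functions then generally leave a bias of order $\sigma^2$. For an identifiable, nonsingular parametrization, this paper proves that no estimator has a worst-case bias below order $\sigma^\kappa$, where $\kappa=M^2+M+1$ for unknown noise variances and $\kappa=4M^2+1$ for known variances. A new cost function attains this order, and the minimax RMS error $\sigma/\sqrt N+\sigma^\kappa$, under two further conditions. The noise must have $\kappa$ moments, and the operating points must accumulate at a known end of the input range that avoids a discrete set depending on the network. Without the second condition, the exponents $M^2$ and $4M^2-2M-1$ are attained for every limiting input distribution with bounded, infinite support.

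**Keywords** — Neural Network Identification, Errors-In-Variables, Repeated measurements, Minimax bias

## I. INTRODUCTION

When a Neural Network (NN) is fitted to measurements, its parameter error has two parts. The random part decreases as more operating points are measured. The systematic part, or bias, persists, and its size depends on the cost function. With noisy inputs, two questions therefore arise:

1. How small can the bias be made by any method?
2. Which cost function reaches that limit?

Van Gorp, Schoukens and Pintelon [1] considered $M$ repeated measurements per operating point, with noise that may differ between points. They showed that the Output Error (OE) estimator is inconsistent and that a linearized Errors-In-Variables (EIV) estimator is strongly consistent. The linearized cost function contains the true inputs and cannot be evaluated. For the EIV cost function that can be evaluated, their Theorem 4 asserts a smaller bias than OE at large signal-to-noise ratios, without giving an order. This bias is in general still of order $\sigma^2$. Its leading term can be removed by the corrections of [2]–[4].

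More is possible under additional structure. Identification and consistency results exist when the input noise has one distribution, independent of the true input [5]–[8]. For such noise, Evdokimov and Zeleneev [9] give small-noise corrections of arbitrary order. Input-dependent noise has been treated with instruments and further conditions on the noise [10], [11]. The closest method for unrestricted noise is to expand in a Taylor series and estimate its terms without bias from independent replicates; see Withers [12] and, for a general recent treatment, Bonhomme, Jochmans, Newey and Weidner [13]. In the present problem that approach gives a bias exponent that grows linearly with $M$.

The contribution of this paper is the exact exponent, under the conditions of Theorem 2. It is $M^2+M+1$ for unknown variances and $4M^2+1$ for known variances. Two repetitions thus give a bias of order $\sigma^7$ or $\sigma^{17}$, and no method does better. The network is replaced locally by an implicit algebraic curve in the input and the output. Such a curve has quadratically many coefficients, and its equation can still be evaluated without bias.

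Several tools are classical. These are unbiased estimation by products of replicates [14], the high order of contact between smooth and algebraic curves (exploited, for example, in [15]), Hermite's approximants of the exponential function [16], and Le Cam's comparison of mixtures, whose duality with polynomial approximation appears in [17]. To our knowledge, the exponents, the way in which the local curves are joined, and the matching lower bound are new.

Section II fixes the setting and Section III gives the lower bound. Section IV constructs the cost function and states the upper bounds. Section V summarizes the learning scheme, and Section VI discusses special cases. All proofs are in the appendix.

## II. PROBLEM STATEMENT

Let $f_\theta:\mathbb R\to\mathbb R$ be a feedforward NN with any number of hidden tanh layers and an affine output. The input is connected to the first hidden layer only. The measurements are

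$$u_k^{[i]}=x_k+\epsilon_k^{[i]},\qquad y_k^{[i]}=f_{\theta^*}(x_k)+\eta_k^{[i]},\qquad k=1,\dots,N,\quad i=1,\dots,M. \tag{1}$$

The number $M\ge2$ is fixed. The true inputs $x_k$ are deterministic and unknown. They lie in a known interval, which is scaled to $[0,1]$.

*Assumption 1:* All noise terms are independent and have zero mean. Their distributions may depend on $k$ in any way, but not on $i$. For a fixed $p\ge4$, $E|\epsilon_k^{[i]}|^p\le\sigma^p$ and $E|\eta_k^{[i]}|^p\le\sigma^p$. □

*Assumption 2:* The true parameter $\theta^*$ lies in a compact set $\Theta$ with nonempty interior. Different elements of $\Theta$ give different, nonconstant functions. At each $\theta\in\Theta$, the partial derivatives of $f_\theta$ with respect to the parameters are linearly independent functions. □

For one hidden layer, Assumption 2 holds on a small ball around any irreducible network [18], [19].

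*Assumption 3:* The empirical distribution $G_N$ of $x_1,\dots,x_N$ lies in a weak neighbourhood $\mathcal U$ of a distribution $G$ on $[0,1]$ with infinite support. In statements about $N\to\infty$, this is required for all large $N$. □

Two cases are treated together. In the case $r=1$ nothing more is known about the noise. In the case $r=2$ the input and output variances at each point are given, as in the EIV cost function of [1]. Put

$$n=rM,\qquad m=n-r,\qquad d=(m+1)(n+1),\qquad \kappa=d+r=\begin{cases}M^2+M+1,&r=1,\\ 4M^2+1,&r=2.\end{cases} \tag{2}$$

The minimax RMS error is

$$R(N,\sigma)=\inf_{\hat\theta}\ \sup\ \big(E|\hat\theta-\theta^*|^2\big)^{1/2}, \tag{3}$$

where the supremum is over all parameters, inputs and noise distributions allowed by Assumptions 1–3. Positive constants $c,C$ may change from line to line. They never depend on $N$, $\sigma$, $k$ or the noise distributions.

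Let $\mathcal P_{i,j}$ be the space of polynomials of degree at most $i$ in $X$ and at most $j$ in $Y$, with a fixed norm $\|\cdot\|$ on the coefficients. For a network $f$, write $F[x]=F(x,f(x))$. Let $W_A$ and $W_B$ be the Wronskians of the $d$ functions $F[x]$ obtained from the monomials of $\mathcal P_{m,n}$ and of $\mathcal P_{n,m}$, respectively. Put $\Delta=f'W_AW_B$.

*Lemma 1:* Let $f$ be a nonconstant tanh network. There are invertible affine changes of its input and output under which it converges to $e^x$, locally uniformly in $\mathbb C$. The functions $x^if(x)^j$ are linearly independent, and the zeros of $\Delta$ are isolated. □

## III. ON THE UNAVOIDABLE BIAS

The first result applies to every cost function and every learning scheme.

*Theorem 1:* Under Assumptions 1–3, with any neighbourhood $\mathcal U$, there are $c,\sigma_0,N_0>0$ such that

$$R(N,\sigma)\ge c\left(\frac{\sigma}{\sqrt N}+\sigma^\kappa\right)\qquad(\sigma\le\sigma_0,\ N\ge N_0). \tag{4}$$

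Moreover, for $\sigma\le\sigma_0$ and every sequence of estimators, there is an admissible experiment with noise bounded by $\sigma$ in which $\limsup_N|\hat\theta-\theta^*|\ge c\sigma^\kappa$ with probability at least $1/2$.

*Proof:* Given in the appendix. □

Hence no estimator computed from the data shares the consistency of the linearized estimator of [1] over this noise class, even when the variances are known.

## IV. THE OSCULATING COST FUNCTION

### A. Osculating curves

Fix $\theta$ and write $f=f_\theta$. Where $\Delta(t)\ne0$, there are unique polynomials $A_t\in\mathcal P_{m,n}$ and $B_t\in\mathcal P_{n,m}$ such that both $A_t[x]$ and $B_t[x]$ equal $(x-t)^{d-1}+O((x-t)^d)$. Define

$$\alpha_t=(X-t)^rA_t,\qquad \beta_t=\left(\frac{Y-f(t)}{f'(t)}\right)^rB_t. \tag{5}$$

Both $\alpha_t[x]$ and $\beta_t[x]$ equal $(x-t)^{\kappa-1}+O((x-t)^\kappa)$.

For $x,z$ in an interval on which $\Delta\ne0$, consider the polynomial

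$$F_{x,z}=\beta_z-\alpha_z+\int_x^z b(t,z)\,\alpha_t\,dt,\qquad\text{with $b$ chosen so that } F_{x,z}[x]=0. \tag{6}$$

For any smooth $b$, the function $x\mapsto F_{x,z}[x]$ and its first $\kappa-1$ derivatives vanish at $x=z$. The condition in (6) is therefore equivalent to its $\kappa$-th derivative,

$$(\kappa-1)!\,b(x,z)=\partial_x^\kappa(\beta_z[x]-\alpha_z[x])+\int_x^z b(t,z)\,\partial_x^\kappa\alpha_t[x]\,dt. \tag{7}$$

This is a Volterra equation of the second kind with analytic data. Successive approximation gives a unique solution, which is analytic in $(x,z,\theta)$. The response of (6) to an output error is measured by

$$a(x,z)=(\partial_YF_{x,z})(x,f(x)). \tag{8}$$

*Definition:* A point $z_0$ is *regular* for $f$ if $\Delta(z_0)\ne0$ and, near $(z_0,z_0)$, $a(x,z)=(z-x)^j\tilde a(x,z)$ for some integer $j\ge0$ and some analytic $\tilde a$ with $\tilde a(z_0,z_0)\neq0$. □

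*Lemma 2:* Let $M\ge2$ and $r\in\{1,2\}$. A nonconstant tanh network has only finitely many nonregular points in each bounded interval. The point $0$ is regular for all $\theta$ in an open set of full Lebesgue measure. □

*Assumption 4:* The end point $0$ is an accumulation point of the support of $G$, and it is regular for every $\theta\in\Theta$. □

### B. The cost function

Consider one operating point, drop the index $k$, and write $u=u^{[1]}$, $y=y^{[1]}$. For a measurement $v$, possibly shifted by a constant, put

$$\{v\}_0=1,\qquad\{v\}_1=v,\qquad\{v\}_2=v^2-\operatorname{Var}v.$$

The last expression is used only when $r=2$.

For each monomial $X^iY^j$ of $\mathcal P_{m,n}$, fix decompositions $i=i_2+\dots+i_M$ and $j=j_1+\dots+j_M$ into integers between $0$ and $r$. Replace the monomial by

$$\prod_{l=2}^M\{u^{[l]}\}_{i_l}\prod_{l=1}^M\{y^{[l]}\}_{j_l}.$$

This turns any $A\in\mathcal P_{m,n}$ into an unbiased estimate $\hat A$ of $A(x,f_{\theta^*}(x))$ that does not use $u$. In the same way, $B\in\mathcal P_{n,m}$ has an unbiased estimate $\hat B$ that does not use $y$. Put

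$$\hat\alpha_t=\{u-t\}_r\,\hat A_t,\qquad \hat\beta_t=f'(t)^{-r}\{y-f(t)\}_r\,\hat B_t.$$

Choose $\rho>0$ such that $\Delta\ne0$ on $[0,4\rho]$ for all $\theta\in\Theta$. Let $\phi$ be a smooth function that is positive on $(0,\rho)$ and zero elsewhere. Let $\chi$ be smooth, equal to $1$ on $(-\infty,2\rho]$ and equal to $0$ on $[3\rho,\infty)$. Write $I_z=\mathbf 1\{(y-f(z))/f'(z)<0\}$.

*Definition:* The residual of an operating point is the following function of $s\in[0,1]$:

$$\psi(\theta)(s)=\int_0^\rho\phi(z)e^{sz}\left(\chi(u)I_z\hat\beta_z-\mathbf 1\{u<z\}\hat\alpha_z+\int_0^z\mathbf 1\{u<t\}\,b(t,z)\hat\alpha_t\,dt\right)dz. \tag{9}$$

Let $\theta_{OE}$ minimize $\sum_k(\bar y_k-f_\theta(\bar u_k))^2$ over $\Theta$, where bars denote means over the repetitions. The osculating cost function and its estimator are

$$K_{OSC}(\theta)=\Big\|\frac1N\sum_{k=1}^N\psi_k(\theta)\Big\|^2_{L^2[0,1]},\qquad \hat\theta\in\operatorname*{argmin}_{\theta\in\Theta,\ |\theta-\theta_{OE}|\le\sqrt\sigma}K_{OSC}(\theta). \tag{10}$$

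Any measurable choice of the minimizers may be used. □

*Theorem 2:* Let Assumptions 1–4 hold, with $\mathcal U$ and $\sigma$ sufficiently small, and put $\gamma=\min(p,\kappa)$. Uniformly over the admissible experiments,

$$\big(E|\hat\theta-\theta^*|^2\big)^{1/2}\le C\left(\frac\sigma{\sqrt N}+\sigma^\gamma\right),\qquad \limsup_{N\to\infty}|\hat\theta-\theta^*|\le C\sigma^\gamma\quad\text{a.s.} \tag{11}$$

In particular, if $p\ge\kappa$ and $N\ge N_0$, then $R(N,\sigma)$ lies between two constant multiples of $\sigma/\sqrt N+\sigma^\kappa$.

*Proof:* The appendix proves (11). The last statement follows from (11) and Theorem 1. □

### C. Condition relaxation on the excitation

Assumption 4 can be dropped at a small cost in the exponent. By Cramer's rule, $W_A(t)A_t$ extends analytically to all real $t$. Put $D_{t,j}=\partial_t^j(W_A(t)A_t)\in\mathcal P_{m,n}$. Let $\chi_1$ be smooth, compactly supported and equal to $1$ on $[0,1]$. Replace (9) by the vector residual

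$$\psi(\theta)(s)=\Big(\chi_1(u)\,e^{su}\,\hat D_{t,j}\big|_{t=u}\Big)_{j=0,\dots,n-1}. \tag{12}$$

*Theorem 3:* Let Assumptions 1–3 hold, with $\mathcal U$ and $\sigma$ sufficiently small. The estimator (10) with the residual (12) satisfies (11) with $\gamma=\min(p,d-n)$. Here $d-n=M^2$ for $r=1$, and $d-n=4M^2-2M-1$ for $r=2$.

*Proof:* Given in the appendix. □

## V. LEARNING SCHEME

Like the EIV method of [1], the new method is applied after ordinary training.

a) Train the NN with the OE cost function on the sample means.

b) For a trial parameter, compute $A_t$ and $B_t$ from two linear systems of size $d$, and solve (7). The residual (12) needs only $A_t$.

c) Minimize (10) near the OE estimate.

No true inputs are estimated, so the number of unknowns does not grow with $N$. The theorems concern exact minimizers; the convergence of numerical optimizers is not studied here.

## VI. SPECIAL CASES

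Table 1 lists the bias exponents for noise with enough moments, such as bounded or Gaussian noise.

| $M$ | Unknown variances, Theorem 3 | Unknown variances, optimal | Known variances, Theorem 3 | Known variances, optimal |
|---|---|---|---|---|
| 2 | 4 | 7 | 11 | 17 |
| 3 | 9 | 13 | 29 | 37 |
| 6 | 36 | 43 | 131 | 145 |

Table 1: Bias exponents. The optimal values are attained under Assumption 4.

With only the fourth moments assumed in [1], Theorem 3 gives a bias of order $\sigma^4$ from two repetitions, without knowledge of the variances. Optimality is not claimed when $p<\kappa$.

Under Assumption 4 and with $p\ge\kappa$, the accuracy $\sigma/\sqrt N$ of regression with exact inputs is attainable precisely when $N\sigma^{2\kappa-2}$ stays bounded.

The proof of Theorem 1 also covers $M=1$. In that case $\alpha_t=\beta_t$, so the construction (6) degenerates, and no matching upper bound is claimed.

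## VII. CONCLUSION

When the noise distribution may change between operating points, a fixed number of repetitions cannot remove the bias of a tanh network. Under Assumptions 1–4 and with enough moments, the smallest possible order is $\sigma^{M^2+M+1}$, or $\sigma^{4M^2+1}$ if the variances are known. The osculating cost function attains both. The results concern single-input single-output networks at small noise levels. The constants depend on $M$, the network class and the excitation, and they may be large.

## VIII. APPENDIX

### *Proof of Lemma 1*

A first-layer unit with weight $w\neq0$ is an analytic function of $e^{-2|w|x}$ near the value $0$ of that variable. By induction over the layers, $f$ is a convergent power series in finitely many such exponentials when $\operatorname{Re}x$ is large. Since $f$ is not constant,

$$f(x)=c_0+c_1e^{-\lambda x}+O(e^{-\lambda'\operatorname{Re}x}),\qquad c_1\ne0,\quad \lambda'>\lambda>0.$$

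Hence $c_1^{-1}e^{\lambda z}\big(f(z-x/\lambda)-c_0\big)\to e^x$ as $z\to+\infty$.

Affine changes preserve each $\mathcal P_{i,j}$. A polynomial relation between $x$ and $f(x)$ would therefore give, after normalization and passage to a limit, a relation between $x$ and $e^x$. No such relation exists. Finally, the Wronskian of linearly independent analytic functions is not identically zero. □

### *Proof of Theorem 1*

Let $\theta^\circ$ be an interior point of $\Theta$, put $f=f_{\theta^\circ}$, and let $J$ be a compact interval on which $\Delta\ne0$. Let $g$ be another network, with $\delta=\sup_J|g-f|\le c\sigma^\kappa$. Steps 1–4 construct two random choices of an input in $J$ and of its noise distributions, one for $f$ and one for $g$, that give the same distribution of the $2M$ measurements.

*Step 1: a local inequality.* For a subinterval $I\subset J$ of small length $\ell$, and for $A$ in $\mathcal P_{m,n}$ or $\mathcal P_{n,m}$,

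$$\|A\|\le C\ell^{1-d}\sup_I|A[x]|. \tag{13}$$

Indeed, the Wronskians do not vanish on $J$. The Taylor polynomial of $A[x]$ of degree $d-1$ at an end of $I$ therefore has a coefficient of size at least $c\|A\|$. Its supremum on $I$ is at least $c\ell^{d-1}\|A\|$, whereas the remainder is at most $C\ell^d\|A\|$.

*Step 2: noise distributions.* Put $\tau=\sigma/3$. For a set $S$ of $r+1$ nodes, let $P_S(X)$ be the signed measure on $S$ with mass $1$, first moment $X$ and, if $r=2$, second moment $X^2+\tau^2$. Its weights are polynomials in $X$ of degree at most $r$. For bounded nodes at mutual distance at least $\tau$, their coefficients are $O(\tau^{-r})$.

Let $S_0=\{-2\tau,2\tau\}$ if $r=1$, and $S_0=\{-2\tau,0,2\tau\}$ if $r=2$. For $S=x+S_0$, the weights of $P_S(x)$ are $(\frac12,\frac12)$ or $(\frac18,\frac34,\frac18)$. There is thus an absolute $c_0\in(0,\frac12)$ with the following property. If each node is moved by at most $c_0\tau$, all weights remain at least $1/10$, and all nodes remain within $\sigma$ of $x$.

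Divide $J$ into equal cells of length comparable to $\tau$, on each of which $x$ and $f(x)$ vary by at most $c_0\tau/2$. Call a pair $(S,S')$ of input and output node sets a *chart*. For a cell $[t,t']$, pass from the chart $(t+S_0,f(t)+S_0)$ to the chart $(t'+S_0,f(t')+S_0)$ by moving one node at a time. Assign all these charts to the cell. Together the cells give a chain of $O(1/\tau)$ charts.

Let $\mathcal C_f$ be the set of measures

$$P_S(x)^{\otimes M}\otimes P_{S'}(f(x))^{\otimes M},$$

where $x$ lies in a cell and $(S,S')$ is a chart of that cell. Define $\mathcal C_g$ with the same charts and with $g(x)$ in place of $f(x)$. For small $\sigma$, $\delta\le c_0\tau/2$. All these measures are then probability distributions with noise bounded by $\sigma$. For $r=2$, all noise variances equal $\tau^2$.

*Step 3: separation.* The sets $\mathcal C_f$ and $\mathcal C_g$ are compact and lie in a finite-dimensional space. Suppose that their convex hulls are disjoint. Then some function $H$ of the measurements has positive expectation on $\mathcal C_f$ and negative expectation on $\mathcal C_g$. Each chart defines a polynomial

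$$F(X,Y)=\int H\,d\big(P_S(X)^{\otimes M}\otimes P_{S'}(Y)^{\otimes M}\big)\in\mathcal P_{n,n}.$$

Let $\Gamma>0$ be the largest norm of these polynomials. On a cell to which the chart is assigned, $F(x,f(x))>0>F(x,g(x))$. Therefore

$$|F[x]|\le C\delta\Gamma\quad\text{on that cell.} \tag{14}$$

*Step 4: propagation along the chain.* Consider two consecutive charts that differ in an input node, with input measures $P,\tilde P$ and polynomials $F,\tilde F$. The measure $\tilde P(X)-P(X)$ is carried by $r+2$ fixed points and annihilates all polynomials of degree at most $r$. Such measures form a line. Hence

$$\tilde P(X)-P(X)=\omega(X)\,\Lambda,$$

where $\Lambda$ does not depend on $X$, and $\omega(X)$ is the weight of the new node.

Telescoping the tensor powers gives $\tilde F-F=\omega(X)A(X,Y)$ with $A\in\mathcal P_{m,n}$. Since $\omega\ge1/10$ on the cell, (13) and (14) give $\|A\|\le C\delta\Gamma\tau^{1-d}$. Consequently

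$$\|\tilde F-F\|\le C\delta\Gamma\tau^{1-d-r}.$$

The move of an output node is treated in the same way, using $\mathcal P_{n,m}$.

Summing over the chain shows that any two of the polynomials differ in norm by at most $C\delta\Gamma\tau^{-\kappa}$. By (14), each of them then satisfies $|F[x]|\le C\delta\Gamma\tau^{-\kappa}$ on all of $J$. By Lemma 1, $\sup_J|F[x]|$ is a norm on $\mathcal P_{n,n}$, so

$$\Gamma\le C\delta\tau^{-\kappa}\Gamma.$$

This is impossible when $\delta\le c\sigma^\kappa$ with $c$ small. Hence a finite mixture from $\mathcal C_f$ equals a finite mixture from $\mathcal C_g$.

*Step 5: the experiments.* Approximate $G$ by a finitely supported distribution with rational weights, whose atoms lie in $(0,1)$ and avoid the zeros of $\Delta$. Surround the atoms by short intervals, and assign the indices $k$ periodically to these intervals according to the weights. For $N\ge N_0$, every placement of the $x_k$ in their intervals has $G_N\in\mathcal U$.

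Take $\theta'\in\Theta$ with $|\theta'-\theta^\circ|=c\sigma^\kappa$, and apply Steps 1–4 on each interval with $g=f_{\theta'}$. Draw the input and the noise distributions of each point independently from the resulting mixtures. The whole data sequence has the same distribution under $\theta^\circ$ as under $\theta'$. For $r=2$, the given variances also agree.

One of the two averaged mean square errors is thus at least $|\theta'-\theta^\circ|^2/4$. Also, the two events

$$\limsup_N|\hat\theta-\theta|<\tfrac12|\theta'-\theta^\circ|,\qquad\theta\in\{\theta^\circ,\theta'\},$$

are disjoint, so one of them has probability at most $1/2$. Each bound holds on average over the random choices, and hence for at least one choice.

For the term $\sigma/\sqrt N$, use the same inputs and input noise under two parameters, with Gaussian output noise of standard deviation $c\sigma$. The Kullback–Leibler divergence is at most $CN|\theta-\theta'|^2/\sigma^2$. Le Cam's two-point bound with $|\theta-\theta'|=c\sigma/\sqrt N$ completes the proof. □

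### *Proof of Lemma 2*

*Step 1: reduction to the exponential.* Consider expressions $P/\Delta^e$, where $P$ is a polynomial in $t$ and finitely many of $f(t),f'(t),\dots$. They form a ring that is closed under differentiation. By Cramer's rule, it contains the coefficients of $\alpha_t$ and $\beta_t$. Differentiating (7) repeatedly at $x=z$ shows by induction that it contains each $\partial_x^jb(x,z)|_{x=z}$. Therefore

$$a_j(z):=\partial_x^ja(x,z)|_{x=z}=P_j/\Delta^{e_j},$$

where the polynomials $P_j$ do not depend on $f$.

It suffices to show that, for each nonconstant network, some $a_j$ is not identically zero. For the least such $j$, all points at which the analytic function $P_j\Delta$ is nonzero are regular. For the second assertion, take the least $j$ such that $P_j$ is not identically zero in $(\theta,z)$. The value of $P_j\Delta$ at $z=0$ is analytic in $\theta$. It is not identically zero, because an input translation can be absorbed in the first-layer biases. Its zero set is thus closed and has measure zero.

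Suppose that all $a_j$ vanish identically. Under affine changes of the input and output, the construction (5)–(8) changes only by the corresponding substitutions and by nonzero constant factors. For $e^x$, the function $\Delta$ has no zeros, since both Wronskians belong to linear differential equations with constant coefficients. Lemma 1 therefore gives $a(x,0)\equiv0$ for $f(x)=e^x$. The remaining steps exclude this.

*Step 2: Laplace transforms.* Let $f(x)=e^x$, and write $F^\sharp=Y\partial_YF$. Here $\alpha_t(X,Y)=\alpha_0(X-t,Ye^{-t})$. Put $b=b(\cdot,0)$, restrict all polynomials to the curve, and let $*$ denote convolution over $[0,x]$. Equation (6) and the identity $a(x,0)=0$ become

$$\beta_0=\alpha_0+b*\alpha_0,\qquad \beta_0^\sharp=\alpha_0^\sharp+b*\alpha_0^\sharp.$$

Hence $\beta_0*\alpha_0^\sharp=\alpha_0*\beta_0^\sharp$. The Laplace transforms, which are rational functions of a variable $w$, satisfy

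$$T:=\frac{\mathcal L\alpha_0^\sharp}{\mathcal L\alpha_0}=\frac{\mathcal L\beta_0^\sharp}{\mathcal L\beta_0}. \tag{15}$$

Put $\Pi(w)=\prod_{j=0}^n(w-j)$ and $\mu=m+1$. The transform of $A_0$ has denominator $\Pi^\mu$ and is $O(w^{-d})$. So, up to a common constant factor,

$$\mathcal LA_0=\Pi^{-\mu},\qquad \mathcal LA_0^\sharp=V\,\Pi^{-\mu},$$

where $V$ is a polynomial of degree less than $d$. The operation $\sharp$ multiplies the principal part at $w=j$ by $j$. Hence $V-j$ is divisible by $(w-j)^\mu$ for $j=0,\dots,n$, and

$$V'=\Pi^{\mu-1}U,\qquad U\ne0,\qquad\deg U\le n-1. \tag{16}$$

Multiplication by $x^r$ corresponds to differentiation, so $T=(V\Pi^{-\mu})^{(r)}/(\Pi^{-\mu})^{(r)}$.

Similarly, $\mathcal LB_0$ is a constant multiple of $\prod_{j=0}^m(w-j)^{-n-1}$. It follows that $\mathcal L\beta_0$ is a constant multiple of $Q_r/\Pi^{n+1}$, where

$$Q_1=w^{n+1}-(w-n)^{n+1},$$

$$Q_2=\big(w(w-1)\big)^{n+1}-2\big(w(w-n)\big)^{n+1}+\big((w-n)(w-n+1)\big)^{n+1}.$$

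By (15), every finite pole of $T$ outside $\{0,\dots,n\}$ is a zero of $Q_r$.

*Step 3: the case $r=1$.* Here $\mu=n\ge2$, and

$$T=V-\frac{\Pi^nU}{n\Pi'}.$$

The polynomial $\Pi'$ has $n$ distinct real zeros, none of which is an integer. The only possible real zero of $Q_1$ is $n/2$. So $U$ vanishes at all zeros of $\Pi'$ other than $n/2$. For even $n$, this contradicts (16).

For odd $n$, it makes $U$ a constant multiple of $\Pi'/(w-n/2)$. Since $V(j+1)-V(j)=1$, the integrals

$$L_j=\int_j^{j+1}\frac{\Pi^{n-1}\Pi'}{w-n/2}\,dw,\qquad j=0,\dots,n-1,$$

must then be equal. If $n/2\notin[j,j+1]$, integration by parts gives

$$L_j=\frac1n\int_j^{j+1}\frac{\Pi^n}{(w-n/2)^2}\,dw.$$

For odd $n\ge5$, $L_0$ and $L_1$ therefore have opposite signs. For $n=3$, the bound $|\Pi|\le1$ on $[0,1]$ gives $|L_0|\le4/9$, whereas

$$|L_1|=\int_{-1/2}^{1/2}(\tfrac14-v^2)^2(\tfrac94-v^2)^2(5-4v^2)\,dv\ge\frac{16}{30}>\frac49.$$

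Each case gives a contradiction.

*Step 4: the case $r=2$.* Here $n\ge4$ is even and $\mu=n-1\ge3$. By (16),

$$T=V+\frac{\Pi^\mu\big(U'\Pi-(\mu+1)U\Pi'\big)}{\mu\,\Omega},\qquad \Omega=(\mu+1)\Pi'^2-\Pi\Pi''.$$

The polynomial $\Omega$ has degree $2n$ and shares no zero with $\Pi$. Comparison of leading coefficients shows that $U'\Pi-(\mu+1)U\Pi'$ is nonzero, and its degree is at most $2n-1$. Thus $T$ has a pole at a zero of $\Omega$. Consequently $\Omega$ and $Q_2$ have a common zero $w=\xi+i\upsilon\notin\{0,\dots,n\}$. Both polynomials are invariant under $w\mapsto n-w$, so we may take $\xi\ge n/2$.

With $\zeta_j=1/(w-j)$, the equation $\Omega(w)=0$ reads

$$\mu\Big(\sum_j\zeta_j\Big)^2+\sum_j\zeta_j^2=0. \tag{17}$$

The imaginary part of the sum gives $|\sum\zeta_j|\ge|\upsilon|\sum|\zeta_j|^2$. Together with (17), this yields $\mu\upsilon^2\sum|\zeta_j|^2\le1$. Hence $|\xi-j|\ge\sqrt2\,|\upsilon|$ for $j=0,\dots,n$.

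If $\xi\ge n$, all $\zeta_j$ have argument less than $\pi/4$ in modulus, and the left side of (17) has positive real part. Therefore

$$\xi<n,\qquad|\upsilon|\le1/\sqrt8,\qquad\upsilon^2\le(n-\xi)^2/2. \tag{18}$$

Put $q=(w-1)/(n-w)$. Since $n+1$ is odd, $Q_2(w)=0$ gives

$$|q^{n+1}+2|=\left|\frac{w-n+1}{w}\right|^{n+1}<1.$$

It follows that

$$1<|q|^2<3^{2/5}<1.6,\qquad (n+1)|\arg q|>5\pi/6. \tag{19}$$

Write $g_1=\xi-1$ and $g_2=n-\xi$, so that $g_1+g_2=n-1$. By (18) and (19),

$$g_2^2<g_1^2<1.6\,g_2^2+0.6\,\upsilon^2<2g_2^2.$$

Hence $1/g_1+1/g_2<4.2/(n-1)$, and

$$(n+1)|\arg q|\le(n+1)|\upsilon|\Big(\frac1{g_1}+\frac1{g_2}\Big)<\frac53\cdot\frac{4.2}{\sqrt8}<2.5<\frac{5\pi}6.$$

This contradicts (19). □

### *From residuals to parameters*

Let $\psi_k^0(\theta)$ denote the residual with all noise terms and variances set to zero. Put

$$Z_k=\sigma+\prod_{i=1}^M\big(1+|\epsilon_k^{[i]}|\big)^r\big(1+|\eta_k^{[i]}|\big)^r-1.$$

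By independence and $2r\le p$, $EZ_k^2\le C\sigma^2$ for $\sigma\le1$.

*Lemma 3:* Let Assumptions 1–3 hold. Let the residuals be continuously differentiable in $\theta$ on a neighbourhood of $\Theta$, and suppose that the following conditions hold, with uniform constants.

- (a) $\|E\psi_k(\theta^*)\|\le C\sigma^\gamma$.
- (b) $\|\psi_k-\psi_k^0\|+\|\nabla_\theta(\psi_k-\psi_k^0)\|\le CZ_k$.
- (c) For small $e=f_{\theta^*}(x_k)-f_\theta(x_k)$, $\psi_k^0(\theta)=\lambda_\theta(x_k)\,e+O(e^2)$, where $\lambda_\theta(x)$ is continuous in $(\theta,x)$.
- (d) $\int\lambda_\theta(x)\,v^T\nabla_\theta f_\theta(x)\,dG(x)\ne0$ for all $\theta\in\Theta$ and $v\ne0$.

Then the estimator (10) satisfies (11) when $\mathcal U$ and $\sigma$ are small enough.

*Proof:* By Assumption 2, the functions $(f_\theta-f_{\theta'})/|\theta-\theta'|$ have compact closure in $C[0,1]$, and this closure consists of nonzero analytic functions. Since $G$ has infinite support, their norms in $L^2(G_N)$ are bounded below when $\mathcal U$ is small. The networks are uniformly Lipschitz in the input. Comparing the OE cost at $\theta_{OE}$ and at $\theta^*$ therefore gives

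$$|\theta_{OE}-\theta^*|^2\le C\,Y_N,\qquad Y_N=\frac1N\sum_k(\bar\epsilon_k^2+\bar\eta_k^2).$$

For a small constant $c_1$, let $\mathcal E_N$ be the event on which $Y_N\le c_1\sigma$ and $N^{-1}\sum Z_k\le c_1$. For small $\sigma$, Chebyshev's inequality gives $P(\mathcal E_N^c)\le C\sigma^2/N$. By Kolmogorov's strong law, almost surely $\mathcal E_N$ holds for all large $N$. On $\mathcal E_N$, the point $\theta^*$ is feasible in (10), and $|\hat\theta-\theta^*|\le2\sqrt\sigma$.

Let $\Psi$ and $\Psi^0$ be the averages of the $\psi_k$ and of the $\psi_k^0$. By continuity and compactness, the norm of the integral in (d) is at least $c|v|$. This remains true with $G_N$ in place of $G$ when $\mathcal U$ is small. Condition (c) then gives $\Psi^0(\theta^*)=0$ and

$$\|\Psi^0(\theta)\|\ge c|\theta-\theta^*|\qquad\text{for }|\theta-\theta^*|\le2\sqrt\sigma.$$

On $\mathcal E_N$, condition (b) shows that $\Psi-\Psi^0$ has Lipschitz constant at most $Cc_1$ on this ball. For $c_1$ small, it follows that

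$$|\hat\theta-\theta^*|\le C\|\Psi(\hat\theta)-\Psi(\theta^*)\|\le2C\|\Psi(\theta^*)\|.$$

The $\psi_k(\theta^*)$ are independent and have norms at most $CZ_k$. Together with (a), this gives

$$E\|\Psi(\theta^*)\|^2\le C(\sigma^{2\gamma}+\sigma^2/N).$$

The event $\mathcal E_N^c$ contributes at most $C\sigma^2/N$ to the mean square error, since $\Theta$ is bounded. The almost sure bound follows from (a) and the strong law for independent Hilbert-space variables with bounded variances. □

### *Proof of Theorem 2*

The four conditions of Lemma 3 are verified for (9). Write $x=x_k$, $\epsilon=\epsilon_k^{[1]}$ and $\eta=\eta_k^{[1]}$.

*Condition (a).* Take $f=f_{\theta^*}$. Since $\hat A_t$ is independent of $u$,

$$E\big(\mathbf 1\{u<t\}\hat\alpha_t\big)-\mathbf 1\{x<t\}\alpha_t[x]=A_t[x]\;E\Big(\big(\mathbf 1\{u<t\}-\mathbf 1\{x<t\}\big)\{u-t\}_r\Big).$$

The indicators differ only when $t$ lies between $x$ and $u$. In that case

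$$|\{u-t\}_r|\le|\epsilon|^r+\sigma^r,\qquad|A_t[x]|\le C\min(1,|\epsilon|)^{d-1}.$$

Such $t\in[0,\rho]$ fill a set of length at most $C\min(1,|\epsilon|)$. The integral over $t$ of the absolute difference is thus at most

$$C\,E\Big((|\epsilon|^r+\sigma^r)\min(1,|\epsilon|)^d\Big)\le C\sigma^\gamma. \tag{20}$$

The last step uses $\min(1,|\epsilon|)^d\le|\epsilon|^{\gamma-r}$.

For the term containing $\hat\beta_z$, with $z\in[0,\rho]$, there are three cases.

- If $x>4\rho$, then $\chi(u)\ne0$ requires $|\epsilon|\ge\rho$.
- If $3\rho/2<x\le4\rho$, then $I_z\ne0$ requires $|\eta|\ge c$, because $|f'|\ge c$ on $[0,4\rho]$.
- If $x\le3\rho/2$, then $\chi(u)\ne1$ requires $|\epsilon|\ge\rho/2$.

The polynomial $\hat\beta_z$ has degree at most $r$ in each measurement. Each of these exceptional events therefore contributes $O(\sigma^p)$ to the expectation. In the first two cases $\mathbf 1\{x<z\}=0$, and nothing more is needed.

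In the third case, replace $\chi(u)$ by $1$. The indicators $I_z$ and $\mathbf 1\{x<z\}$ differ only when $f(z)$ lies between $f(x)$ and $y$, which implies $|z-x|\le C|\eta|$. Since $\hat B_z$ is independent of $y$, the argument for (20) applies with $\eta$ in place of $\epsilon$.

Adding the three terms of (9) gives

$$E\psi(\theta^*)(s)=\int_0^\rho\phi(z)e^{sz}\,\mathbf 1\{x<z\}\,F_{x,z}[x]\,dz+O(\sigma^\gamma).$$

The inequality $x\ge0$ was used here to identify the inner integral in (9) with the integral in (6). By (6), the main term is zero.

*Condition (b).* The residual is a polynomial in the measurements and the given variances, of degree at most $r$ in each measurement, with coefficients that depend on $(\theta,s,u,y)$. These coefficients and their $\theta$-gradients are bounded and Lipschitz in $(u,y)$. For the $\alpha$-terms, this holds because $u$ enters the coefficients only as a limit of integration. For the $\beta$-term, substitute $f_\theta(z)$ as the integration variable. Then $y$ becomes a limit of integration, and the integrand, extended by zero, is smooth because $\phi$ is smooth. Each monomial differs from its noise-free value by at most $CZ_k$. This proves (b).

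*Condition (c).* Take $f=f_\theta$, $u=x$ and $y=f(x)+e$. For small $e$, the factor $\chi(x)I_z$ differs from $\mathbf 1\{x<z\}$ only when $|z-x|\le C|e|$. There $\beta_z(x,y)=O(|e|)$. Replacing one factor by the other thus changes the residual by $O(e^2)$. By (6) and (8),

$$F_{x,z}(x,f(x)+e)=a(x,z)\,e+O(e^2).$$

So (c) holds with

$$\lambda_\theta(x)(s)=\int_0^\rho\phi(z)e^{sz}\,\mathbf 1\{x<z\}\,a(x,z)\,dz.$$

*Condition (d).* Put $d\nu=v^T\nabla_\theta f_\theta\,dG$, and suppose that the integral in (d) vanishes. By uniqueness of the Laplace transform,

$$\int_{[0,z)}a(x,z)\,d\nu(x)=0\quad\text{for almost all }z\in(0,\rho).$$

Put $\nu_0(z)=\nu([0,z))$ and $\nu_{i+1}(z)=\int_0^z\nu_i$. Since $0$ is regular, $a=(z-x)^j\tilde a$ near the origin, with $\tilde a(0,0)\ne0$. Integrating by parts $j+1$ times gives, for almost all small $z$,

$$j!\,\tilde a(z,z)\,\nu_j(z)+(-1)^{j+1}\int_0^z\partial_x^{j+1}a(x,z)\,\nu_j(x)\,dx=0.$$

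By Gronwall's inequality, $\nu_j$ vanishes near $0$, and hence so does $\nu$. The analytic function $v^T\nabla_\theta f_\theta$ then vanishes at support points of $G$ that accumulate at $0$. It is identically zero, and Assumption 2 gives $v=0$. □

### *Proof of Theorem 3*

The analytic function $W_A(t)A_t[x]$ is divisible by $(x-t)^{d-1}$. For $j\le n-1$, $D_{t,j}[x]$ is therefore $O(|x-t|^{d-n})$ on compact sets. Conditioning on $u$ in (12) gives

$$\|E\psi(\theta^*)\|\le C\,E\min(1,|\epsilon|)^{d-n}\le C\sigma^{\min(p,d-n)},$$

which is condition (a) of Lemma 3. Condition (b) holds because the coefficients in (12) are smooth and have compact support in $u$. Condition (c) holds with

$$\lambda_\theta(x)(s)=\big(e^{sx}h_j(x)\big)_{j<n},\qquad h_j(x)=(\partial_YD_{x,j})(x,f_\theta(x)).$$

Some $h_j$ is not identically zero. Otherwise, Leibniz' rule would give $(\partial_t^j\partial_YA_t)[x]=0$ at $t=x$, for all $j<n$ and wherever $W_A\ne0$. This property is preserved by affine changes. By Lemma 1, it would hold for $f(x)=e^x$.

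In that case $A_t^\sharp[x]=A_0^\sharp[x-t]$, in the notation of the proof of Lemma 2. So $A_0^\sharp[x]$ would vanish to order $n$ at $0$. Its transform $V\Pi^{-\mu}$ would be $O(w^{-n-1})$, which gives $\deg V\le d-n-1$. But (16), whose derivation uses only the definition of $A_0$, gives

$$\deg V\ge(\mu-1)(n+1)+1=d-n.$$

This is a contradiction.

If the integral in (d) vanishes, uniqueness of the Laplace transform shows that each $h_j\,v^T\nabla_\theta f_\theta$ vanishes on the support of $G$. This support is infinite and bounded, so these analytic functions vanish identically. Hence $v^T\nabla_\theta f_\theta\equiv0$, and $v=0$. Lemma 3 now gives the theorem. □

### References

- [1] J. Van Gorp, J. Schoukens and R. Pintelon, "Learning Neural Networks With Noisy Inputs Using the Errors-In-Variables Approach", *IEEE Transactions on Neural Networks*, Vol. 11, 2000, pp. 402–414.
- [2] K. M. Wolter and W. A. Fuller, "Estimation of Nonlinear Errors-in-Variables Models", *The Annals of Statistics*, Vol. 10, 1982, pp. 539–548.
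- [3] Y. Amemiya and W. A. Fuller, "Estimation for the Nonlinear Functional Relationship", *The Annals of Statistics*, Vol. 16, 1988, pp. 147–160.
- [4] I. Fazekas, A. G. Kukush and S. Zwanzig, "Correction of Nonlinear Orthogonal Regression Estimator", *Ukrains'kyi Matematychnyi Zhurnal*, Vol. 56, 2004, pp. 1101–1118.
- [5] S. M. Schennach, "Estimation of Nonlinear Models with Measurement Error", *Econometrica*, Vol. 72, 2004, pp. 33–75.
- [6] C. Butucea and M.-L. Taupin, "New M-estimators in Semi-parametric Regression with Errors in Variables", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, Vol. 44, 2008, pp. 393–421.
- [7] S. M. Schennach and Y. Hu, "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information", *Journal of the American Statistical Association*, Vol. 108, 2013, pp. 177–186.
- [8] É. Gassiat, S. Le Corff and L. Lehéricy, "Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals", arXiv:2006.14226.
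- [9] K. S. Evdokimov and A. Zeleneev, "Simple Estimation of Semiparametric Models with Measurement Errors", arXiv:2306.14311.
- [10] K. S. Evdokimov and A. Zeleneev, "Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables", arXiv:2403.11309.
- [11] Y. Hu and S. M. Schennach, "Instrumental Variable Treatment of Nonclassical Measurement Error Models", *Econometrica*, Vol. 76, 2008, pp. 195–216.
- [12] C. S. Withers, "Bias Reduction by Taylor Series", *Communications in Statistics – Theory and Methods*, Vol. 16, 1987, pp. 2369–2383.
- [13] S. Bonhomme, K. Jochmans, W. K. Newey and M. Weidner, "Higher-Order Neyman Orthogonality in Moment-Condition Models", arXiv:2605.10842.
- [14] P. R. Halmos, "The Theory of Unbiased Estimation", *The Annals of Mathematical Statistics*, Vol. 17, 1946, pp. 34–43.
- [15] E. Bombieri and J. Pila, "The Number of Integral Points on Arcs and Ovals", *Duke Mathematical Journal*, Vol. 59, 1989, pp. 337–357.
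- [16] K. Mahler, "Perfect Systems", *Compositio Mathematica*, Vol. 19, 1968, pp. 95–166.
- [17] O. Lepski, A. Nemirovski and V. Spokoiny, "On Estimation of the $L_r$ Norm of a Regression Function", *Probability Theory and Related Fields*, Vol. 113, 1999, pp. 221–253.
- [18] H. J. Sussmann, "Uniqueness of the Weights for Minimal Feedforward Nets With a Given Input-Output Map", *Neural Networks*, Vol. 5, 1992, pp. 589–593.
- [19] K. Fukumizu, "A Regularity Condition of the Information Matrix of a Multilayer Perceptron Network", *Neural Networks*, Vol. 9, 1996, pp. 871–879.
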